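# Sublinear Scaling Laws for Training Neural Fields from LeCun's Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural fields are fitted to many samples of a low-dimensional signal, using layers with far fewer neurons than samples. For $N$ samples and LeCun's initialization, the deep scaling law of Saratchandran, Ramasinghe and Lucey asks for a layer of width $N^{5/2}$. We prove that a sine network of depth three and width $\tilde O(N^{2/3})$ reaches zero loss at a linear rate, and that sublinear width suffices at every larger fixed depth. All layers are trained, the input dimension is fixed, and the bounded labels are arbitrary. For images and volumes, the frequency need only exceed the sampling rate by logarithmic factors. We also prove that $O(\sqrt N)$ neurons and $O(N)$ parameters, the optimal orders, suffice when a narrow last hidden layer has its own sufficiently large frequency.

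## 1. Introduction

A neural field represents a sound, image or shape as a network evaluated on coordinates, often with a sine activation [18]. The input has only a few dimensions, while the number $N$ of samples is large. How wide must such a network be for gradient descent to fit every sample?

Saratchandran, Ramasinghe and Lucey [17] studied this question for sine, sinc and Gaussian activations. Under LeCun's initialization, their Theorems 4.2 and 4.4 ask for width $N^{3/2}$ in a shallow network and $N^{5/2}$ in the last hidden layer of a deep one. With a modified initialization, the exponents become $1$ and $2$. Their argument needs the last hidden feature matrix to have rank $N$, so it cannot go below width $N$.

We go below this width by using the weights between two hidden layers. To our knowledge, these are the first convergence guarantees for a fully trained, LeCun-initialized network of fixed depth and input dimension in which every layer has $o(N)$ neurons. The contributions are:

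1. A quantitative scaling law for sine networks of depth $L\ge3$. Width $\tilde O(N^{1-1/(3L-6)})$ gives linear convergence, provided the frequency resolves the samples. At depth three, the exponent $5/2$ becomes $2/3$.
2. An optimal scaling law at depth $L\ge4$. A network with $O(\sqrt N)$ neurons converges if its last hidden layer is a narrow, high-frequency sine layer. The other layers may use sine, sinc or Gaussian activations of any fixed frequency.
3. A method that controls training without requiring the tangent kernel to stay near its initial value.

## 2. Related Work

For deep networks with smooth activations, width $N^4$ was shown to suffice in [5] and width $N^3$ in [7]. Nguyen and Mondelli [12] need one layer of width $N^2$ under LeCun's initialization, or width $N$ under a special one. Nguyen [11] gives related bounds for ReLU, and Song et al. [19] reach the exponent $3/2$ for shallow networks. Linear width suffices for a positive definite tangent kernel at initialization, for smooth activations [1] and for periodic ones [16]. The latter paper leaves the training dynamics open. For ReLU, kernel bounds in arbitrary dimension appear in [8]. Wang [21] treats general architectures beyond the kernel regime and proves convergence to a neighborhood of a stationary point.

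The closest result below linear width is due to Bombari, Amani and Mondelli [2]. They train networks with $\tilde O(\sqrt N)$ neurons. Their input dimension is at least of the order of the width, and their initialization duplicates neurons and enlarges the output weights, in the manner of lazy training [4]. Ge, Wang and Zhao [6] use polynomial activations and perturbed gradient descent on one layer, with input dimension a power of $N$. Chatterjee [3] assumes linearly independent inputs. Madden [10] proves that $\Theta(\sqrt N)$ neurons are necessary and sufficient for an interpolant of generic data to exist. Our Lemma C.1 is a variant of his generic rank theorem.

## 3. Notation

The data are $x_1,\dots,x_N\in[-1,1]^{n_0}$, with labels $y_i\in[-1,1]$. A network of depth $L$ is given by
$$h_0(x)=x,\qquad h_l(x)=\phi(W_l^\top h_{l-1}(x)+b_l)\in\mathbb R^{n_l}\quad(1\le l<L),\qquad F(x)=a^\top h_{L-1}(x)+b_L .$$
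We write $w_{l,j}$ for column $j$ of $W_l$. The sine, sinc and Gaussian activations are $\sin(\omega z)$, $\sin(\omega z)/(\omega z)$ and $e^{-z^2/2\omega^2}$.

LeCun's initialization draws all weights independently from $\mathcal N(0,1/\text{fan-in})$, including those of $a$, and sets the biases to zero. With $\theta$ denoting all weights and biases, put
$$r_i=F(x_i)-y_i,\qquad \mathcal L(\theta)=\tfrac12|r|^2,\qquad \theta^{t+1}=\theta^t-\eta\nabla\mathcal L(\theta^t).$$
Here $|\cdot|$ is the Euclidean or Frobenius norm. The notation $\tilde O$ hides powers of $\log N$.

## 4. Theoretical Scaling Laws

This section states the results and explains the main argument. Full proofs are in the supplementary material. The geometry of the data enters through one number.

**Definition 4.1.** The *separation* $\delta$ is the minimum of $|x_i-x_k|$ over $i\ne k$ and of $|x_i+x_k|$ over all $i,k$.

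The sums appear because a network with zero biases is odd or even. They impose no extra condition on a regular grid in $(0,1]^{n_0}$.

### 4.1. Limits for shallow networks

**Proposition 4.2.**

1. A network with a smooth activation and fewer than $N$ parameters fits only a null set of label vectors.
2. For the sine activation and LeCun's initialization, let $H$ have rows $h_1(x_i)$. For every positive integer $k$ with $k^{n_0}<N$,
$$\mathbb E\,\lambda_{\min}(HH^\top)\le n_1N\,(2\omega^2)^k/k!\,.$$

**Remark 4.3.** Fix $n_0$. By part 1, a shallow network needs width $\Omega(N)$, and a network of any fixed depth needs width $\Omega(\sqrt N)$. By part 2, the estimate $\sigma_{\min}(H)\ge c\sqrt{n_1}$ used in [17] can hold at fixed $\omega$ only if $c$ decays faster than every power of $N$. We therefore make the dependence on frequency and separation explicit.

### 4.2. A sublinear scaling law for deep networks

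**Theorem 4.4.** There are absolute constants $C_0,K$ with the following property. Let $F$ have depth $L\ge3$ and activation $\sin(\omega z)$, where $\omega\ge1$. Write
$$q=n_{L-3},\quad m=n_{L-2},\quad n=n_{L-1},\quad \rho=N/m,\quad \lambda=C_0L\log(Nn\omega),\quad \epsilon=\lambda^{-K}.$$
Assume $m\le N$ and
$$n_l\ge\epsilon^{-2}\rho\, n_{l-1}\quad(1\le l\le L-3),\qquad m\ge\epsilon^{-2}\rho^2q^3,\qquad n\ge\epsilon^{-2}m,\tag{4.1}$$
$$\omega\ge\epsilon^{-1}\max\{\sqrt{n_0}/\delta,\ \sqrt{\rho q}\}.\tag{4.2}$$
Then, with probability at least $1-1/N$ over LeCun's initialization, the following holds for all $y\in[-1,1]^N$ and all $0<\eta\le e^{-\lambda}$. Gradient descent converges to a global minimum, and
$$\mathcal L(\theta^t)\le(1-\eta\omega^2m/9)^t\,\mathcal L(\theta^0)\qquad(t\ge0).$$

**Corollary 4.5.** Fix $n_0$ and $L\ge3$. Suppose $\omega$ is at most polynomial in $N$ and exceeds $\max\{1/\delta,N^{1/6}\}$ by a suitable power of $\log N$. Then the conclusion holds for a network of maximal width
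$$\tilde O\big(N^{1-1/(3L-6)}\big).$$
At depth three, this is width $\tilde O(N^{2/3})$ and $\tilde O(N^{4/3})$ parameters.

*Proof.* Put $\alpha=1/(3L-6)$, and let $\Lambda$ be a sufficiently large power of $\log N$. Take $n_l=n_0\lceil N^\alpha\rceil^l$ for $l\le L-3$, $m=\lceil\Lambda N^{1-\alpha}\rceil$ and $n=\lceil\Lambda m\rceil$. For large $N$ we have $\epsilon^{-2}\le\Lambda$ and $\Lambda\rho\le N^\alpha$. Hence $\epsilon^{-2}\rho^2q^3=O(N^{1-\alpha})$ and $\epsilon^{-2}\rho q=O(N^{1/3})$, which gives (4.1) and (4.2). ∎

**Remark 4.6.** No kernel eigenvalue is hidden in these bounds. With $\eta=e^{-\lambda}$, the networks of Corollary 4.5 halve their loss in a number of steps polynomial in $N$.

### 4.3. Analyzing the proof

Call the first $L-2$ layers the *trunk*. The phase of neuron $j$ in the last hidden layer, on sample $i$, has the form
$$z_{ji}=\zeta_{ji}+\langle\Delta_j,u_i\rangle .$$
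Here $u_i$ is the normalized trunk output, $\Delta_j$ is the rescaled displacement of the neuron, and $\zeta_{ji}$ combines the neuron's initial weights with the *current* trunk. We aim to prove
$$|\nabla\mathcal L(\theta^t)|\ge\tfrac13\omega\sqrt m\,|r^t|.\tag{4.3}$$

There are two obstacles. First, a small change in the trunk can change $\zeta_{ji}$ by many periods. We prove estimates that hold simultaneously for every trunk near initialization, at the price of discarding a few neurons.

Second, (4.3) bounds the path length of $\Delta$ only by about $\sqrt N$. A displacement of order $\sqrt n$ can already make $\cos z_{ji}$ vanish for every $j$ at one sample. When $n<N$, a path length bound is therefore insufficient.

We follow the displacement along each feature direction separately. At any step, at most one sample acts strongly in that direction. Up to a small error, its action is a nonexpansive linear map. The combined action of the other samples is small. Consequently, for every sample, most phases $z_{ji}$ remain close to the moving phases $\zeta_{ji}$, and (4.3) follows.

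### 4.4. Designing a last hidden layer with optimal scaling

Let layers $1,\dots,L-2$ use the sine, sinc or Gaussian activation with any fixed $\omega>0$. Given $\gamma>0$, consider either of the following designs.

**Design 1.** The last hidden layer uses $\sin(\gamma z)$. Every layer has LeCun's initialization.

**Design 2.** The last hidden layer uses $\sin(\omega z)$. After LeCun's initialization, $W_{L-1}$ is multiplied by $\gamma/\omega$.

**Theorem 4.7.** Fix data with $\delta>0$ and labels in $[-1,1]$. Let $L\ge4$ and $n=n_{L-1}\ge6$, and suppose
$$n_2\ge n\lceil N/n_1\rceil,\qquad n_l\ge n\quad(3\le l\le L-2).$$
For either design there are $\eta_0,\gamma_0>0$, depending on the data and architecture, with the following property. For every $\gamma\ge\gamma_0$, gradient descent on all parameters with $\eta=\eta_0/\gamma^2$ converges to a point of zero loss with probability at least $1-(5/n)^{n/2}$.

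**Remark 4.8.** Fix $n_0$ and $L$. Take $n_1=\lceil\sqrt N\rceil$, $n_2=20n_1$, and all later hidden widths equal to $20$. This network has $O(\sqrt N)$ neurons and $O(N)$ parameters, and it fails with probability at most $2^{-20}$. Both orders are optimal by Proposition 4.2. For sine networks, Design 2 keeps one fixed frequency and changes the variance of one layer, as does Theorem 4.9 of [17]. The width falls from $N^2$ to $O(\sqrt N)$.

## 5. Applications to Neural Fields

A regular grid of $N$ points in $(0,1]^{n_0}$ has $\delta=N^{-1/n_0}$. Corollary 4.5 thus applies at frequency $\tilde O(N)$ for audio, $\tilde O(N^{1/2})$ for grayscale images, and $\tilde O(N^{1/3})$ for occupancy grids. In each case this is the sampling rate up to logarithms, and two hidden layers of width $\tilde O(N^{2/3})$ fit every bounded signal.

Random coordinates are covered too. Suppose they are independent with a bounded density on the cube, or on the unit sphere with $n_0\ge2$. A union bound over pairs gives $\delta\ge N^{-3}$ with probability $1-O(1/N)$, so the same widths suffice at a polynomial frequency.

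## 6. Conclusion

Gradient descent from LeCun's initialization can fit a neural field whose layers are all much narrower than the sample size. With a common frequency, width $\tilde O(N^{2/3})$ gives a linear rate. With a separate frequency in one narrow layer, the network can have the smallest possible order of size.

## 7. Limitations

Theorem 4.4 treats only the sine activation. Its frequency grows with $N$, whereas the statements in [17] keep it fixed. Proposition 4.2 shows that the features are badly conditioned at fixed frequency, but does not show that training fails there. We do not know whether $2/3$ can be lowered to $1/2$ with a common frequency, or whether the loss with depth is necessary.

Theorem 4.7 needs a sine in the last hidden layer and gives no bound on $\gamma_0$ or on the training time. Both theorems concern scalar outputs and full-batch training. We have not optimized the logarithmic factors, and we report no experiments.

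# Supplementary Material

## A. Proof of Proposition 4.2

A smooth map from $\mathbb R^P$ to $\mathbb R^N$ has null image when $P<N$. This proves part 1.

For part 2, polynomials of degree below $k$ form a space of dimension at most $k^{n_0}<N$. Choose a unit vector $v\in\mathbb R^N$ orthogonal to their values on the data. Each $Z_i=\langle w_{1,j},x_i\rangle$ is a centered Gaussian of variance at most one. Taylor's theorem and Cauchy–Schwarz give
$$\mathbb E\Big(\sum_iv_i\sin\omega Z_i\Big)^2\le\sum_i\frac{\omega^{2k}\,\mathbb EZ_i^{2k}}{(k!)^2}\le N\frac{(2\omega^2)^k}{k!}.$$
Sum over the $n_1$ neurons. ∎

## B. Proof of Theorem 4.4

Fix $C_0$ sufficiently large. We write $A\lesssim B$, or $A=O_*(B)$, if $|A|\le\lambda^CB$ for an absolute constant $C$ independent of $K$. We choose $K$ last, so any quantity that is $O_*(\sqrt\epsilon)$ is smaller than any required absolute constant.

Put $\mu=\sqrt{q/m}$ and $\beta=\mu\sqrt\rho$. Fix an even integer $p\in[\lambda\rho q,2\lambda\rho q]$. The hypotheses imply
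$$\mu\le\beta\le\sqrt p\,\beta\le p\mu\lesssim\epsilon,\qquad m\le\epsilon^2n,\qquad \lambda\le\omega,\qquad \omega^2\ge8p\log(2N+1).\tag{B.1}$$

### B.1. Initialization and trunk features

For $v\in\mathbb R^d$, set $\kappa(v)=\exp(-\omega^2|v|^2/2d)$. The first lemma uses the standard covering argument for random Fourier features [15].

**Lemma B.1.** With probability at least $1-1/(2N)$, the following hold.

(a) Every initial weight has modulus at most $\lambda/\sqrt{\text{fan-in}}$. Moreover, $\frac12\le|a^0|^2\le2$, and initially $|F(x_i)|\le\lambda$ for all $i$.

(b) For $l\le L-2$ and all $v\in[-2,2]^{n_{l-1}}$,
$$\frac1{n_l}\sum_ce^{\mathrm i\omega\langle w^0_{l,c},v\rangle}=\kappa(v)+O_*\big(\sqrt{n_{l-1}/n_l}\big).$$

(c) For all $v\in[-2,2]^m$,
$$\sum_j(a_j^0)^2\cos(\omega\langle w^0_{L-1,j},v\rangle)=O_*(\kappa(v)+\epsilon),\qquad \sum_ja_j^0\sin(\omega\langle w^0_{L-1,j},v\rangle)=O_*(\sqrt m).$$

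*Proof.* Part (a) follows from Gaussian and chi-square tail bounds. Given the hidden layers, $F(x_i)$ is a centered Gaussian of variance at most one.

Given $a^0$, the three sums have independent bounded terms, with means $\kappa(v)$, $|a^0|^2\kappa(v)$ and $0$. For a fixed $v$ of dimension $d$, Hoeffding's inequality gives the stated errors with failure probability at most $e^{-2\lambda d}$. Take a union bound over a net of mesh $(Nn\omega)^{-10}$, which has at most $e^{\lambda d}$ points. The weight bounds in (a) extend the estimates to the whole cube. ∎

Let $\mathcal B$ be the ball about $\theta^0$ of radius $\lambda^2\sqrt\rho/\omega\lesssim\epsilon$. By (a) and the chain rule, the features and loss have first and second derivatives bounded by
$$(Nn\omega)^{CL}\le e^{\lambda/100}\tag{B.2}$$
on the ball of radius $2$ about $\theta^0$.

For $\theta\in\mathcal B$ and $g\in[-1,1]^q$, define
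$$g_i=h_{L-3}(x_i),\qquad u_i=\frac{(h_{L-2}(x_i),1)}{\sqrt m},\qquad \bar u(g)=\frac{(\sin(\omega W_{L-2}^{0\top}g),0)}{\sqrt m},\qquad \bar u_i=\bar u(g_i).$$
Thus $|u_i|\le\sqrt2$ and $|\bar u(g)|\le1$. The function $\bar u(\cdot)$ does not change during training.

**Lemma B.2.** Suppose the initial trunk satisfies Lemma B.1(b). Then, for every $\theta\in\mathcal B$:

(a) $|u_i-\bar u_i|\lesssim\beta$ and $\langle\bar u_i,\bar u_k\rangle=\frac12\mathbf 1_{i=k}+O_*(\mu)$.

(b) $|\sum_i\nu_ih_{L-2}(x_i)|\ge\sqrt m/2$ for all nonzero $\nu\in\mathbb Z^N$ with $|\nu|_1\le2p$.

(c) For each $g$ there is an index $k(g)$ such that $\langle\bar u_i,\bar u(g)\rangle=O_*(\mu)$ for $i\ne k(g)$. For every $r\in\mathbb R^N$, the vector
$$v_i=r_i\langle u_i,\bar u(g)\rangle-\mathbf 1_{i=k(g)}\,r_i\langle\bar u_i,\bar u(g)\rangle$$
satisfies $|v|\lesssim\mu|r|+\beta|r|_\infty$.

*Proof.* Call a family of points in $[-1,1]^d$ *resolved* if its separation is at least $\lambda\sqrt d/\omega$. The inputs are resolved by (4.2).

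Suppose the inputs of a layer $l\le L-2$ are resolved, and apply that layer's initial weights to them. Use Lemma B.1(b) and $2\sin A\sin B=\cos(A-B)-\cos(A+B)$. The outputs have inner products
$$n_l\Big(\tfrac12\mathbf 1_{i=k}+O_*\big(\sqrt{n_{l-1}/n_l}\big)\Big).$$
Using the current weights and biases changes each output by at most $\omega|\theta-\theta^0|\sqrt{n_{l-1}+1}\lesssim\sqrt{\rho n_{l-1}}$. For $l\le L-3$, (4.1) now gives separation at least $\sqrt{n_l}/2$, so the outputs are resolved. By induction the $g_i$ are resolved, and the case $l=L-2$ proves (a).

For (b), we have $|\nu|_1\le\sqrt{2p}\,|\nu|$. Part (a) gives
$$\Big|\sum_i\nu_i\bar u_i\Big|^2\ge\big(\tfrac12-O_*(p\mu)\big)|\nu|^2,\qquad \Big|\sum_i\nu_i(u_i-\bar u_i)\Big|\lesssim\sqrt p\,\beta|\nu|.$$
Now use (B.1) and $|\nu|\ge1$.

For (c), at most one index has $\min_\pm|g_i\pm g|<\lambda\sqrt q/(2\omega)$. Call it $k(g)$, and put $k(g)=1$ if there is none. Lemma B.1(b) gives the first assertion.

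It remains to bound $\langle u_i-\bar u_i,\bar u(g)\rangle$. Put
$$\hat g_i=\frac{(g_i,1)}{\sqrt{2q}},\qquad d_c=\omega\sqrt{2q}\,(w_{L-2,c}-w^0_{L-2,c},\,b_{L-2,c}),\qquad A_{ic}=\frac{e^{\mathrm i\omega\langle w^0_{L-2,c},g_i\rangle}}{\sqrt m}.$$
Then $|\hat g_i|\le1$, $\sum_c|d_c|^2\lesssim m\beta^2$, and
$$\langle u_i-\bar u_i,\bar u(g)\rangle=\operatorname{Im}\sum_cA_{ic}\,\bar u(g)_c\,\big(e^{\mathrm i\langle d_c,\hat g_i\rangle}-1\big).$$
Each term has modulus at most $2/m$. Those with $|d_c|>1$ therefore contribute $O_*(\beta^2)=O_*(\mu)$. The remaining sum is
$$B_i=\sum_{\ell\ge1}\frac{\mathrm i^\ell}{\ell!}\Big\langle\sum_{c:\,|d_c|\le1}A_{ic}\,\bar u(g)_c\,d_c^{\otimes\ell},\ \hat g_i^{\otimes\ell}\Big\rangle.$$
Let $S$ index the $\lceil\rho\rceil$ largest values of $|B_i|$. The matrix $AA^*$ has unit diagonal and off-diagonal entries $O_*(\mu)$. By Gershgorin's theorem, the submatrix of $A$ with rows in $S$ has operator norm at most $2$. Hence
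$$\Big(\sum_{i\in S}|B_i|^2\Big)^{1/2}\le\sum_{\ell\ge1}\frac2{\ell!}\Big(\frac1m\sum_c|d_c|^2\Big)^{1/2}\lesssim\beta.$$
Outside $S$, it follows that $|B_i|\lesssim\beta/\sqrt\rho=\mu$. Multiplying by $r_i$ proves (c). ∎

### B.2. Uniform estimates for the last hidden layer

Let $U$ have rows $u_i$, and define
$$\Delta_j=\omega\sqrt m\,(w_{L-1,j}-w^0_{L-1,j},\,b_{L-1,j}),\qquad \zeta_{ji}=\omega\langle w^0_{L-1,j},h_{L-2}(x_i)\rangle.$$
The phases of neuron $j$ form the vector $z_j=\zeta_j+U\Delta_j\in\mathbb R^N$. Call the neuron *light* if $|\Delta_j|^2\le p$.

For a trigonometric polynomial $Q(z)=\sum_{|\nu|_1\le D}c_\nu e^{\mathrm i\langle\nu,z\rangle}$, put $\|Q\|^2=\sum_\nu|c_\nu|^2$. Hypercontractivity on the circle [22], tensorized, gives
$$\|Q\|_{L^p(\mathbb T^N)}\le(p-1)^{D/2}\|Q\|\tag{B.3}$$
for the uniform probability measure. By Minkowski's inequality, this also holds for vector coefficients.

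**Lemma B.3.** Fix a trunk satisfying Lemma B.2(b), independently of $W^0_{L-1}$. For a fixed $Q$ as above with $D\le2$,
$$\mathbb P\Big(\sup_{|d|^2\le p}|Q(\zeta_j+Ud)|>e^7p^{D/2}\|Q\|\Big)\le e^{-p}.$$

*Proof.* Let $Q^\sharp$ have coefficients $c_\nu e^{|U^\top\nu|^2/2}$, so that $\|Q^\sharp\|\le e^4\|Q\|$. For a standard Gaussian $\xi\in\mathbb R^{m+1}$,
$$Q(\zeta_j+Ud)=\mathbb E_\xi Q^\sharp(\zeta_j+U(d+\xi))=\mathbb E_\xi\big[Q^\sharp(\zeta_j+U\xi)\,e^{\langle d,\xi\rangle-|d|^2/2}\big].$$
Apply Hölder's inequality, as in Wang's Harnack inequality [20]. The exponential has $L^{p/(p-1)}$ norm $e^{|d|^2/(2p-2)}\le e$. Therefore
$$\sup_{|d|^2\le p}|Q(\zeta_j+Ud)|^p\le e^p\,\mathbb E_\xi|Q^\sharp(\zeta_j+U\xi)|^p.$$

Fix $\xi$. Since $p$ is even, $|Q^\sharp(\cdot+U\xi)|^p$ is a trigonometric polynomial with frequencies $|\nu|_1\le2p$. Its constant term is at most $p^{Dp/2}\|Q^\sharp\|^p$ by (B.3). The moduli of its coefficients sum to at most $((2N+1)\|Q^\sharp\|)^p$.

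For each nonzero frequency, $\langle\nu,\zeta_j\rangle$ is a centered Gaussian of variance at least $\omega^2/4$. Thus $|\mathbb Ee^{\mathrm i\langle\nu,\zeta_j\rangle}|\le e^{-\omega^2/8}\le(2N+1)^{-p}$. The $p$-th moment of the supremum is therefore at most $2(e^5p^{D/2}\|Q\|)^p$. Markov's inequality finishes the proof. ∎

**Lemma B.4.** With probability at least $1-1/N$, Lemma B.1 holds together with the following, for every $\theta\in\mathcal B$ and every unit $v\in\mathbb R^N$.

(a) All but at most $m$ light neurons satisfy
$$\Big|\sum_iv_i\cos(z_{ji})\,u_i\Big|^2=\frac12\sum_iv_i^2\cos^2z_{ji}+O_*(\epsilon).$$

(b) There is a set $E$ of at most $2m/\rho$ neurons such that
$$\sum_{j\text{ light},\ j\notin E}\langle v,\cos z_j\rangle^2\lesssim pn.$$

*Proof.* Condition on an initial trunk satisfying its bounds in Lemma B.1. The widths at least double from layer to layer, so the trunk has at most $4mq$ parameters. By (B.2), there is a net of at most $e^{\lambda mq/10}$ trunks in $\mathcal B$ that approximates all $u_i$ and $\bar u_i$ to accuracy $\upsilon=(Nn\omega)^{-10}$. This net is independent of $W^0_{L-1}$.

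On the event of Lemma B.1, passing to a net point changes the phases of a light neuron by at most $(\omega\lambda\sqrt m+\sqrt p)\upsilon$. This changes each single-neuron expression below by at most $\epsilon$. The same holds when $v$ is replaced by a point of a $\upsilon$-net of the sphere.

For a fixed trunk and a fixed $Q$, the events in Lemma B.3 are independent across neurons. The probability that more than $\ell$ occur is at most
$$(ne^{-p})^\ell\le e^{-p\ell/2}.\tag{B.4}$$

For (a), take $v$ in a $\upsilon$-net of size at most $e^{\lambda N/10}$, and use
$$Q_1(z)=\sum_iv_i\cos(z_i)(u_i-\bar u_i),\qquad Q_2(z)=\sum_{i\ne k}v_iv_k\langle\bar u_i,\bar u_k\rangle\cos z_i\cos z_k.$$
Lemma B.2(a) gives $\|Q_1\|\lesssim\beta$ and $\|Q_2\|\lesssim\mu$. Apply (B.4) to each with $\ell=m/2$. Since $pm/4\ge\lambda Nq/4$, the union over both nets has probability at most $2e^{-\lambda/20}$. Outside the exceptional neurons, $|Q_1|\lesssim\sqrt p\,\beta\lesssim\epsilon$ and $|Q_2|\lesssim p\mu\lesssim\epsilon$. Expanding the square proves (a).

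For (b), we use Maurey's sampling method [14]. For each power of two $\sigma\in[1,\sqrt N]$, put $k=\lceil N/\sigma^2\rceil$. Let $V_\sigma$ consist of the vectors of norm at most $3\sigma$ of the form
$$v'=\frac{\sqrt N}k(\xi_1+\dots+\xi_k),\qquad \xi_1,\dots,\xi_k\in\{0,\pm e_1,\dots,\pm e_N\}.$$
There are at most $e^{\lambda N/(10\sigma^2)}$ such vectors. Apply (B.4) to $Q(z)=\langle v',\cos z\rangle$ with $\ell_\sigma=m/\sigma^2+m/\rho$. We have $p\ell_\sigma\ge\lambda N/\sigma^2+\lambda mq$. The union over trunks, scales and $v'$ thus has probability at most $\lambda e^{-2\lambda/5}$.

Now fix $\theta$ and $v$. Since $|v|_1\le\sqrt N$, we can draw $\xi_1,\dots,\xi_k$ independently with mean $v/\sqrt N$. Then $\mathbb E|v'|^2\le2\sigma^2$. By the inequalities of Markov and Hoeffding, some outcome lies in $V_\sigma$ and satisfies
$$|\langle v'-v,\cos z_j\rangle|\le\sigma\sqrt\lambda\qquad\text{for all }j.$$
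Hence at most $\ell_\sigma$ light neurons have $|\langle v,\cos z_j\rangle|>C\sigma\sqrt p$.

Let $E$ be this set of neurons at the first scale $\sigma\ge\sqrt\rho$. Then $|E|\le2m/\rho$. The remaining squares sum to at most
$$C^2pn+4C^2p\sum_{\sigma<\sqrt\rho}\sigma^2\ell_\sigma\lesssim pn.$$
The two additional failure probabilities total less than $1/(2N)$. ∎

### B.3. Control along the trajectory

From now on, assume the event of Lemma B.4. It does not depend on the labels or the learning rate. Superscripts denote time. Put $\tau=\eta\omega^2m\le1$, and define vectors in $\mathbb R^n$ by
$$\psi_i=(a_j\cos z_{ji})_j,\qquad \bar\psi_i=(a_j^0\cos\zeta_{ji})_j.$$
The gradient update reads
$$\Delta_j^{s+1}-\Delta_j^s=-\tau\sum_ir_i^s(\psi_i^s)_j\,u_i^s.\tag{B.5}$$
For $v\in\mathbb R^n$, write $[v]=\frac1n\sum_j\min(1,|v_j|)$. This quantity is subadditive and at most $|v|_1/n$.

**Lemma B.5.** If (4.3) holds at all times before $t$, then $\theta^0,\dots,\theta^t\in\mathcal B$ and $[z^t_{\cdot i}-\zeta^t_{\cdot i}]\lesssim\epsilon$ for every $i$. The implied constant does not depend on $t$.

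*Proof.* If $s<t$ and $\theta^s\in\mathcal B$, then (B.2) gives $|r^{s+1}|^2\le|r^s|^2-\eta|\nabla\mathcal L(\theta^s)|^2$. With (4.3), this yields the usual decay and path length estimates (compare [13]):
$$|r^{s+1}|^2\le(1-\tau/9)|r^s|^2,\qquad |\theta^{s+1}-\theta^s|\le\frac{6(|r^s|-|r^{s+1}|)}{\omega\sqrt m}.\tag{B.6}$$
Since $|r^0|\le(\lambda+1)\sqrt N$, induction keeps the iterates in $\mathcal B$ through time $t$. Also $|a^s|\le2$ and $|r^s|_\infty\le4\sqrt n$. With sums restricted to $s<t$, we obtain
$$\sum_s\big(|\Delta^{s+1}-\Delta^s|+\tau|r^s|\big)\lesssim\sqrt N,\qquad \sum_{\tau s>\lambda}\tau|r^s|\le1,\qquad \sum_s\tau|r^s|_\infty\lesssim\sqrt n.\tag{B.7}$$

By Minkowski's inequality, the squared path lengths of the $\Delta_j$ sum to $O_*(N)$. So only $O_*(N/p)=O_*(m)$ neurons fail to be light at some time up to $t$. They contribute $O_*(\epsilon)$ to any expression $[\cdot]$.

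Let $k_s(g)$ be the index from Lemma B.2(c) at time $s$. Define
$$f^s(g)=r^s_{k_s(g)}\big\langle\bar u^s_{k_s(g)},\bar u(g)\big\rangle,$$
$$P^s(g)=-\tau\sum_{s'<s}f^{s'}(g)\,\bar\psi^{s'}_{k_{s'}(g)},\qquad M_s=\sup_g\frac\tau{\sqrt n}\sum_{s'<s}|f^{s'}(g)|.$$
The sequence $M_s$ is nondecreasing. For $s\le t$ we have $M_s\lesssim1$ by (B.7), and $|P^s(g)|_\infty\le\lambda M_s$.

*Step 1: the other samples have little effect.* We claim that, for $s\le t$,
$$[z^s_{\cdot i}-\zeta^s_{\cdot i}]\lesssim\epsilon+M_s,\qquad [z^s_{\cdot i}-\zeta^s_{\cdot i}-P^s(g_i^s)]\lesssim\epsilon+M_s^2.\tag{B.8}$$
Fix $g=g_i^s$. For a light neuron, Lemma B.2(a) and (B.1) give
$$z^s_{ji}-\zeta^s_{ji}=\langle\Delta_j^s,\bar u(g)\rangle+O_*(\epsilon).$$
At a time $s'<s$, let $v$ be the vector in Lemma B.2(c), formed with $r^{s'}$. By (B.5),
$$\langle\Delta_j^{s'+1}-\Delta_j^{s'},\bar u(g)\rangle+\tau f^{s'}(g)\big(\psi^{s'}_{k_{s'}(g)}\big)_j=-\tau a_j^{s'}\langle v,\cos z_j^{s'}\rangle.$$
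Take the set $E$ supplied by Lemma B.4(b) for this time and this direction $v$. Over light neurons outside $E$, Cauchy–Schwarz bounds the $\ell_1$ norm of the right side by
$$O_*\big(\tau\sqrt{pn}\,(\mu|r^{s'}|+\beta|r^{s'}|_\infty)\big).$$
Over $E$, the left side has $\ell_1$ norm at most $\sqrt{|E|}\,(|\Delta^{s'+1}-\Delta^{s'}|+2\tau|r^{s'}|)$. By (B.7), the total over $s'$ is
$$O_*\big(\sqrt{pn}\,(\mu\sqrt N+\beta\sqrt n)+\sqrt{mN/\rho}\big)=O_*(\epsilon n).$$
Here we used $\mu\sqrt N=\beta\sqrt m$ and $\sqrt{mN/\rho}=m$.

Define $\tilde P$ like $P$, with $\psi$ in place of $\bar\psi$. We have shown that $[z^s_{\cdot i}-\zeta^s_{\cdot i}-\tilde P^s(g)]\lesssim\epsilon$. Since $|\tilde P^s(g)|_1\le2nM_s$, the first bound in (B.8) follows, for all samples and all times up to $t$.

That bound gives $|\psi_k^{s'}-\bar\psi_k^{s'}|_1\lesssim\sqrt n(\epsilon+M_s)$ for $s'\le s$. Hence $|P^s(g)-\tilde P^s(g)|_1\lesssim nM_s(\epsilon+M_s)$, which proves the second bound.

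*Step 2: changing the feature direction.* For all $i$, all $g$ and $s\le t$, we claim
$$\langle\bar u_i^s,\bar u(g)\rangle\,\langle\bar\psi_i^s,P^s(g_i^s)\rangle=\tfrac12\langle\bar\psi_i^s,P^s(g)\rangle+O_*(\epsilon\sqrt n).\tag{B.9}$$
Consider the contribution of time $s'<s$ to the difference of the two main terms. By Lemma B.2(c), it equals
$$-\tau\sum_{k\in\{k_{s'}(g_i^s),\,k_{s'}(g)\}}r_k^{s'}\,\langle\bar\psi_i^s,\bar\psi_k^{s'}\rangle\Big(\langle\bar u_i^s,\bar u(g)\rangle\langle\bar u_k^{s'},\bar u_i^s\rangle-\tfrac12\langle\bar u_k^{s'},\bar u(g)\rangle\Big)$$
up to an error $O_*(\tau\mu|r^{s'}|_\infty)$.

Let $h,h'$ be the trunk outputs for sample $i$ at time $s$ and sample $k$ at time $s'$. If $|h\pm h'|\ge\lambda\sqrt m/\omega$ for both signs, then Lemma B.1(c) gives $\langle\bar\psi_i^s,\bar\psi_k^{s'}\rangle=O_*(\epsilon)$. Otherwise $\bar u_k^{s'}=\pm\bar u_i^s+O_*(\epsilon)$. In that case the large parenthesis is $O_*(\epsilon)$, because $|\bar u_i^s|^2=\frac12+O_*(\mu)$.

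In both cases the contribution is $O_*(\tau\epsilon|r^{s'}|_\infty)$. Summing with (B.7) proves (B.9).

*Step 3: the remaining feedback is nonexpansive.* For real numbers $z,\zeta,P$,
$$|\sin z-\sin\zeta-P\cos\zeta|\le2\min(1,|z-\zeta-P|)+P^2/2.$$
We also have $|a^s-a^0|_1\lesssim\epsilon\sqrt n$. By Lemma B.1(c), $\sum_ja_j^0\sin\zeta^s_{ji}+b_L^s-y_i=O_*(\epsilon\sqrt n)$. Together with (B.8), these facts give
$$r_i^s=\langle\bar\psi_i^s,P^s(g_i^s)\rangle+O_*\big(\sqrt n(\epsilon+M_s^2)\big).$$
Take $i=k_s(g)$, multiply by $\langle\bar u_i^s,\bar u(g)\rangle$, and use (B.9). Writing $\bar\psi=\bar\psi_i^s$, we get
$$f^s(g)=\tfrac12\langle\bar\psi,P^s(g)\rangle+R^s,\qquad |R^s|\lesssim\sqrt n(\epsilon+M_s^2).$$
Therefore
$$P^{s+1}(g)=\big(I-\tfrac\tau2\bar\psi\bar\psi^\top\big)P^s(g)-\tau R^s\bar\psi.$$
The matrix has operator norm at most one, since $|\bar\psi|^2\le2$. For $\tau s\le\lambda$, both $|P^s(g)|$ and $|f^s(g)|$ are thus $O_*(\sqrt n(\epsilon+M_s^2))$. By (B.7), all later times add at most $n^{-1/2}\le\epsilon$ to $M$.

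Consequently $M_{s+1}\le\lambda^C(\epsilon+M_s^2)$ for $s<t$. Choose $K$ so that $4\lambda^{2C}\epsilon\le1$. Starting from $M_0=0$, induction gives $M_t\le2\lambda^C\epsilon$. The lemma follows from (B.8). ∎

### B.4. Completing the proof

We prove (4.3) by induction on $t$. Assume it holds at all earlier times, so Lemma B.5 applies. If $r^t=0$, there is nothing to prove. Otherwise put $v=r^t/|r^t|$.

Let $\mathcal G$ be the set of light neurons satisfying Lemma B.4(a) at time $t$. It omits $O_*(m)$ neurons. Keeping only the gradient in the last hidden layer,
$$\frac{|\nabla\mathcal L(\theta^t)|^2}{\omega^2m|r^t|^2}\ge\frac12\sum_iv_i^2\,|\mathbf 1_{\mathcal G}\psi_i^t|^2-O_*(\epsilon).$$
Lemma B.5, together with $|a^t-a^0|\lesssim\epsilon$ and $|a_j^0|\le\lambda/\sqrt n$, gives $|\mathbf 1_{\mathcal G}\psi_i^t-\bar\psi_i^t|^2\lesssim\epsilon$.

By Lemma B.2(b), $|h_{L-2}(x_i)|\ge\sqrt m/2$. Applying Lemma B.1(c) to $2h_{L-2}(x_i)$ gives
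$$|\bar\psi_i^t|^2=\tfrac12|a^0|^2+O_*(\epsilon)\ge\tfrac14-O_*(\epsilon).$$
The ratio above is therefore at least $\frac18-O_*(\sqrt\epsilon)\ge\frac19$, which is (4.3). So (B.6) holds at all times. It gives the claimed rate and a finite path length, hence convergence to a point of zero loss. ∎

## C. Proof of Theorem 4.7

Let $\hat\theta$ be the LeCun draw, before any rescaling. Let $T(\hat\theta)\in\mathbb R^{N\times n}$ have rows $W_{L-1}^\top h_{L-2}(x_i)+b_{L-1}$.

**Lemma C.1.** Almost surely, $\partial T/\partial W_2$ has rank $Nn$.

*Proof.* Its minors are analytic in the weights, so one example suffices. For each of the three activations, both $f=\phi$ and $f=\phi'$ are entire and satisfy
$$|f(\mathrm isc)/f(\mathrm isc')|\to\infty\quad\text{as }s\to\infty,\qquad\text{for real }c,c'\text{ with }|c|>|c'|>0.\tag{C.1}$$

Since $\delta>0$, there is a direction onto which the $x_i$ have nonzero projections of distinct moduli. By (C.1), the functions $w\mapsto\phi(\langle w,x_i\rangle)$ are linearly independent. For almost every $W_1$, the matrix with rows $h_i=h_1(x_i)$ therefore has all square minors nonzero, and $h_i\ne\pm h_k$ for $i\ne k$. Fix such a $W_1$. Choose $e$ and order the samples so that $c_i=\langle e,h_i\rangle$ satisfy $0<|c_1|<\dots<|c_N|$.

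We claim that the matrix with rows $(\phi'(s_jc_i)h_i)_{j\le\lceil N/n_1\rceil}$ has rank $N$ for suitable real $s_j$. This is clear for $N\le n_1$. Otherwise, by induction, take a nonzero maximal minor for the first $N-n_1$ samples. Add the remaining rows and the $n_1$ columns belonging to a new parameter $s$.

Expand the determinant along these columns. As $s\to\mathrm i\infty$, the term using the last $n_1$ rows dominates by (C.1), and its coefficient is nonzero. The determinant is thus a nonzero entire function of $s$, so it is nonzero at some real $s$. This proves the claim.

Take $w_{2,j}=s_je$ and add the outputs of these neurons. The result is a pre-activation in layer 3 whose Jacobian in $W_2$ has rank $N$. This map is locally onto, so a small perturbation makes all its values avoid the discrete zero set of $\phi'$. Passing through one more neuron then preserves the rank. Repeat up to layer $L-1$.

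The width assumptions allow $n$ disjoint copies of this construction above layer 1. Set all other weights to zero. The resulting block diagonal Jacobian has rank $Nn$. ∎

*Step 1: a limiting model.* Write $\theta=\theta^0+\chi/\gamma$. The training rule becomes gradient descent in $\chi$ with step $\eta_0$. Put $Z^0=\gamma T(\hat\theta)\bmod2\pi$. Taylor expansion gives
$$F(x_i)=\sum_ja_j^0\sin\big(Z^0_{ij}+(J\chi)_{ij}\big)+O(1/\gamma).\tag{C.2}$$
In Design 1, $J=DT(\hat\theta)$. In Design 2, the columns of this matrix belonging to layer $L-1$ are replaced by zero. In both cases $J$ has full row rank almost surely, by Lemma C.1. The error is in $C^2$ on bounded sets of $\chi$, locally uniformly in $\hat\theta$ and uniformly in $Z^0$.

As $\gamma\to\infty$, the pair $(\hat\theta,Z^0)$ converges in law to $\hat\theta$ together with an independent uniform point of the torus. Indeed, for a nonzero integer array $\nu$, the function $\langle\nu,T\rangle$ has nonzero gradient in the Gaussian weights almost everywhere. It therefore has a density. The Riemann–Lebesgue lemma gives $\mathbb E[\Psi(\hat\theta)e^{\mathrm i\gamma\langle\nu,T\rangle}]\to0$ for every bounded measurable $\Psi$.

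Without the error in (C.2), the phases follow
$$Z^{t+1}=Z^t-\eta_0JJ^\top\nabla\Phi(Z^t),\qquad \Phi(Z)=\frac12\sum_i\Big(\sum_ja_j^0\sin Z_{ij}-y_i\Big)^2.\tag{C.3}$$

Call $\hat\theta$ *admissible* if:

- $J$ has full row rank, every $a_j^0$ is nonzero, and no $y_i$ equals a signed sum $\sum_j\pm a_j^0$;
- $|a^0|_1>1$;
- $\eta_0\|J\|_{\rm op}^2\sup_Z\|\nabla^2\Phi(Z)\|_{\rm op}<1/2$.

The first condition holds almost surely. Bounding the Gaussian density on the $\ell_1$ ball gives
$$\mathbb P(|a^0|_1\le1)\le\frac{2^n}{n!}\Big(\frac n{2\pi}\Big)^{n/2}\le\Big(\frac{2e^2}{\pi n}\Big)^{n/2}<(5/n)^{n/2}.$$
We can therefore fix $\eta_0$ so that admissibility has probability strictly greater than $1-(5/n)^{n/2}$.

*Step 2: the limiting model converges.* Fix an admissible $\hat\theta$. Consider a critical point of $\Phi$, with residuals $r_i$.

If $r_i\ne0$, then $\cos Z_{ij}=0$ for all $j$. The Hessian block of sample $i$ is diagonal, with nonzero entries $-r_ia_j^0\sin Z_{ij}$. If all were positive, we would have $r_i=-\operatorname{sign}(r_i)|a^0|_1-y_i$. This is impossible because $|a^0|_1>|y_i|$. Thus every critical point of positive loss has a negative Hessian eigenvalue.

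If $r_i=0$, then $\nabla r_i\ne0$, because $y_i$ is not a signed sum. So at a critical point $Z^*$, each summand of $\Phi$ is either at a nondegenerate critical point or at a regular zero of its residual. Summing over samples gives
$$|\nabla\Phi(Z)|^2\ge c\,|\Phi(Z)-\Phi(Z^*)|\qquad\text{near }Z^*.$$

The iteration (C.3) decreases $\Phi$, and its gradients tend to zero. It has a critical accumulation point $Z^*$ on the torus. Near that point, the last inequality and the descent inequality give
$$|Z^{t+1}-Z^t|\le C\Big(\sqrt{\Phi(Z^t)-\Phi(Z^*)}-\sqrt{\Phi(Z^{t+1})-\Phi(Z^*)}\Big).$$
An iterate close enough to $Z^*$ is therefore trapped near it, and the trajectory converges with finite length.

We use the following result of [9]. For a $C^2$ function with $H$-Lipschitz gradient and a step below $1/H$, only a null set of starting points converges to critical points having a negative Hessian eigenvalue. In the coordinates $(JJ^\top)^{-1/2}Z$, (C.3) is such a gradient descent. Hence, for almost every $Z^0$, its limit has zero loss. The variables $\chi^t$ also converge, to a point $\chi^*$ at which the output Jacobian has rank $N$.

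*Step 3: returning to the network.* Fix a pair $(\hat\theta,Z^0)$ with this behavior. On a small ball about $\chi^*$, every model sufficiently close in $C^2$ has loss Hessian bounded by $1/\eta_0$ and satisfies $|\nabla\mathcal L|\ge c|r|$. The argument of (B.6) shows that such a model converges to zero loss once an iterate is close enough to $\chi^*$ and has a small enough residual.

The limiting model meets these conditions after finitely many steps. By (C.2) and continuity of those steps, the pair has an open neighborhood on which the true network succeeds for all sufficiently large $\gamma$.

Under the limiting law, finitely many such neighborhoods cover probability greater than $1-(5/n)^{n/2}$. Their union is open. By the convergence in law from Step 1, it has probability at least $1-(5/n)^{n/2}$ for all sufficiently large $\gamma$. ∎
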